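\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Perm}{Perm}
\DeclareMathOperator{\Maj}{Maj}

\title[Comparator networks and majorization over a poset]{Comparator networks and a tight lower bound on the extension complexity of majorization over a poset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A network of $q$ comparators yields a protocol of width $2q$, and hence an extended formulation, for the inequalities which compare a vector with its sorted rearrangement. We determine how far this construction can be improved when the input ranges over all real vectors that respect a given poset. If $d(v)$ counts the elements incomparable to $v$, then the least width of a protocol and the least size of a network are both $\Theta(\sum_v\log(1+d(v)))$, for every finite poset. For two disjoint chains of lengths $m\leq n-m$, the least width is $n\log_2(m+1)+O(n)$. So as $m\to\infty$, Batcher's merging network gives an optimal protocol, leading constant included. The proofs of these lower bounds need the sorted vector to be variable. For the permutahedron itself, we show that a sorting network with $q$ comparators, none of them removable, gives an extension of dimension $q$ with exactly $2q$ facets, and we prove Szusterman's conjecture that both associated factors have non-negative rank at least $q$.
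\end{abstract}

\maketitle

\section{Introduction}

The extension complexity $\xc(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. It is studied through the non-negative rank $\rk_+(S)$ of a matrix, the least number of non-negative rank-one matrices with sum $S$.

\begin{theorem}[Yannakakis \cite{Y}; Faenza et al.\ \cite{FFGT}; Szusterman \cite{Sz}]\label{thm:known}
Let $S$ be the matrix of slacks of finitely many valid inequalities at finitely many points of a polytope $Q$ of positive dimension. Then $\rk_+(S)\leq\xc(Q)$, with equality if all facets and vertices occur. Moreover, $\rk_+(S)$ is the least width of a Markovian protocol with non-negative outputs which computes $S$ on average.
\end{theorem}

In such a protocol Alice receives a row and Bob a column. The width is the number of message sequences that can end in a positive output. The support of a rank-one matrix is a rectangle, so $\rk_+(S)\geq\cov(S)$, the least number of rectangles whose union is the support of $S$. All logarithms below are in base $2$.

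For instance, let $z_1\leq\dots\leq z_n$, and let $\Perm(z)$ be the convex hull of the permutations of $z$. Writing $x(J)=\sum_{j\in J}x_j$, Rado's theorem \cite{R} describes it by the majorization inequalities:
\begin{equation}\label{eq:rado}
\Perm(z)=\{x\in\R^n:\ x([n])=z([n]),\ \ x(J)\geq z([|J|])\ \text{ for all }J\subseteq[n]\}.
\end{equation}
The permutahedron $\Perm(n)$ is the case $z=(1,\dots,n)$. Goemans \cite{G} turned any sorting network with $q$ comparators into a formulation with $2q$ inequalities. Szusterman \cite{Sz} recovered this from a one-round protocol of width $2q$, and conjectured that for a minimal network no protocol has width below $q$. (Here $q$ must be read as the least size of a sorting network: \cite[\S5.4]{Sz} gives a network with $\binom n2$ comparators, none removable, while $\xc(\Perm(n))=O(n\log n)$.)

Up to a constant factor this is true, because Goemans' counting bound $\log n!$ happens to have the same order as the size of the AKS network \cite{AKS}. But counting no longer explains the cost of a network once the input is partly ordered. Merging two lists of length $n/2$ has fewer than $2^n$ outcomes, whereas a merging network needs about $\frac12n\log n$ comparators \cite{MPT}. A formulation of merging of linear size would give, by merge sort, a formulation of the permutahedron of size $O(n\log n)$ that avoids AKS. We show that none exists, and that networks are optimal up to a constant factor whatever is known about the order of the input.

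Let $P=(V,\prec)$ be a poset on $n\geq1$ elements. Call $x\in\R^V$ \emph{monotone} if $x_u\leq x_v$ whenever $u\prec v$, and write $\overline x$ for its non-decreasing rearrangement. An \emph{ideal} is a down-closed subset of $V$. We compare three quantities.
\begin{itemize}
\item $q(P)$ is the least size of a comparator network that sorts every monotone vector.
\item $w(P)$ is the least width of a protocol which, given an ideal $J$ and a monotone vector $x$, computes the slack $x(J)-\overline x([|J|])$ on average.
\item $\Phi(P)=\sum_{v\in V}\log(1+d(v))$, where $d(v)$ is the number of elements incomparable to $v$.
\end{itemize}
We shall see that $w(P)=\rk_+(S_P)$, where $S_P$ is the matrix indexed by pairs of ideals with entries
\[
S_P(J,K)=\min\{|J\setminus K|,\,|K\setminus J|\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every finite poset $P$,
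\[
\tfrac1{1000}\,\Phi(P)\ \leq\ \cov(S_P)\ \leq\ w(P)\ \leq\ 2q(P)\ \leq\ C\,\Phi(P).
\]
\end{theorem}

For merging we also find the leading constant.

\begin{theorem}\label{thm:merge}
Let $P$ consist of two chains of lengths $m$ and $n-m$ with no relations between them, where $1\leq m\leq n/2$. Then
\[
n\log(m+1)-3m\ \leq\ \cov(S_P)\ \leq\ w(P)\ \leq\ 2q(P)\ \leq\ n\log m+O(n).
\]
In particular $w(P)=(2-o(1))\,q(P)$ as $m\to\infty$.
\end{theorem}

Thus the analogue of Szusterman's conjecture holds for merging long lists, and the answer lies at the top of the conjectured range $[q,2q]$. Since the lower bounds concern $\cov$, they also apply to protocols that compute the slack only up to a positive factor.

To state this geometrically, let $\mathcal O(P)$ be the polytope of monotone vectors in $[0,1]^V$, and define the \emph{majorization polytope}
\[
\Maj(P)=\{(x,z):\ x\in\mathcal O(P),\ \ 0\leq z_1\leq\dots\leq z_n\leq1,\ \ x\in\Perm(z)\}.
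\]
This relation, with $z$ a variable, is the one needed to compose formulations (compare \cite{KP}) or to convexify permutation-invariant sets \cite{KTR}.

\begin{cor}\label{cor:xc}
For every finite poset, $\xc(\Maj(P))=\Theta\big(\Phi(P)+\xc(\mathcal O(P))\big)$. For the two chains of Theorem \ref{thm:merge}, $\xc(\Maj(P))=n\log(m+1)+O(n)$.
\end{cor}

Let $e(P)$ be the number of linear extensions of $P$. The counting argument of \cite{G} gives only $w(P)\geq\log e(P)$, which is linear for two chains. The closest earlier result is that of Miltersen, Paterson and Tarui \cite{MPT}, who proved the asymptotics of Theorem \ref{thm:merge} for comparator networks, with similar bounds for monotone circuits and switching networks. We borrow their averaging over a random merging pattern. A protocol has no wires along which to follow the inputs, and our substitute is a potential on ideals, which satisfies Kraft's inequality by Hansel's subcube argument \cite{H}. We know of no earlier determination of $q(P)$ for general posets. Theorem \ref{thm:main} is a counterpart for networks of the fact that adaptive sorting under partial information takes $\Theta(\log e(P))$ comparisons \cite{F,KS}.

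Our lower bounds use vectors $x$ with different sorted rearrangements. They do not settle the conjecture for $\Perm(n)$, where $\overline x$ is fixed. In that setting we prove the rank conjecture $\min\{\rk_+(A),\rk_+(B)\}\geq q$ of \cite[\S5.4]{Sz}, and answer the questions of \cite[\S5.5]{Sz}.

\begin{theorem}\label{thm:minimal}
Take a sorting network on $n\geq2$ wires with $q$ comparators, none of which can be removed. Let $A,B$ be the factors of the slack matrix of $\Perm(n)$ given by its one-round protocol. Then $\rk A=q+n-1$ and $\rk B=q+1$. The extension defined by this factorization is affinely isomorphic to Goemans' extension. It has dimension $q$ and exactly $2q$ facets.
\end{theorem}

Section \ref{sec:kraft} introduces the potential and proves Theorem \ref{thm:merge}. Sections \ref{sec:lower} and \ref{sec:upper} prove the two outer inequalities of Theorem \ref{thm:main}. Corollary \ref{cor:xc} and Theorem \ref{thm:minimal} are proved in the Appendix.

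\section{Protocols over a poset and a Kraft inequality}\label{sec:kraft}

The monotone $0/1$ vectors are the vectors $\one-\chi_K$ with $K$ an ideal. The slack of $J$ at such a vector is
\[
|J\setminus K|-(|J|-|K|)_+=S_P(J,K).
\]
Any monotone $x$ is a constant vector plus a non-negative combination of the vectors $\one-\chi_K$, where $K$ runs over its sublevel sets. These sets are nested, so $\overline x$ is the same combination of the sorted vectors. The column of slacks at $x$ is therefore a non-negative combination of columns of $S_P$, and $w(P)=\rk_+(S_P)$. Note that $S_P(J,K)=0$ exactly when $J\subseteq K$ or $K\subseteq J$.

A comparator $(i,j)$ puts the smaller of two values on wire $i$ and the larger on wire $j$. A network sorts $x$ if its outputs, read in a fixed order, form $\overline x$. Here is the protocol of \cite[\S4.1]{Sz}, written as a factorization. Run the network on both $x$ and $y=\one-\chi_J$. In terms of the current values, the comparator $(i,j)$ increases their inner product by
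\[
(y_i-y_j)_+(x_j-x_i)_++(y_j-y_i)_+(x_i-x_j)_+ .
\]
The total increase is $\langle\overline x,\overline y\rangle-\langle x,y\rangle=x(J)-\overline x([|J|])$. Hence
\[
\cov(S_P)\leq w(P)\leq2q(P).
\]

For the lower bounds, put $r=\cov(S_P)$, and fix rectangles $\mathcal A_l\times\mathcal B_l$, $l\in[r]$, whose union is the support of $S_P$.

\begin{dfn}
For an ideal $I$, let $L(I)$ be the set of $l\in[r]$ such that some member of $\mathcal A_l$ is contained in $I$. The \emph{potential} of $I$ is $\varphi(I)=|L(I)|$. The ideal $I$ is \emph{open for $v$} if $v\notin I$ and $I+v:=I\cup\{v\}$ is an ideal. In that case we put $\partial_v\varphi(I)=\varphi(I+v)-\varphi(I)$.
\end{dfn}

The potential is non-decreasing under inclusion, and takes values in $[0,r]$.

\begin{lem}\label{lem:kraft}
If $I_1\subsetneq\dots\subsetneq I_k$ are ideals open for $v$, then
\[
\sum_{a=1}^k2^{-\partial_v\varphi(I_a)}\leq1.
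\]
Consequently, for every probability vector $(p_1,\dots,p_k)$,
\begin{equation}\label{eq:entropy}
\sum_a p_a\,\partial_v\varphi(I_a)\ \geq\ \sum_a p_a\log(1/p_a).
\end{equation}
\end{lem}

\begin{proof}
Let $T_a=L(I_a+v)\setminus L(I_a)$. Define a subcube of $\{0,1\}^r$ by fixing each coordinate $l\in T_a$ to $1$ if $I_a\in\mathcal B_l$, and to $0$ otherwise. Its density is $2^{-\partial_v\varphi(I_a)}$, so it suffices to show that these subcubes are disjoint.

Let $a<b$. Neither of $I_a+v$ and $I_b$ contains the other, so there is an $l$ with $I_a+v\in\mathcal A_l$ and $I_b\in\mathcal B_l$. The rectangle lies in the support, so no member of $\mathcal A_l$ is contained in $I_b$, and hence none in $I_a$. Both $I_a+v$ and $I_b+v$ contain the member $I_a+v$. Thus $l\in T_a\cap T_b$. Finally $I_a\notin\mathcal B_l$, since $I_a\subseteq I_a+v$. So the two subcubes fix coordinate $l$ to different values.

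For \eqref{eq:entropy}, concavity of the logarithm gives $\sum_{a:p_a>0}p_a\log\big(2^{-\partial_v\varphi(I_a)}/p_a\big)\leq0$.
\end{proof}

To illustrate the lemma, we apply it to two chains.

\begin{proof}[Proof of Theorem \ref{thm:merge}]
Batcher's odd--even merge \cite{B} has at most $\frac12n\log m+O(n)$ comparators (see \cite{MPT}), so only the first inequality remains.

An ideal of size $k$ is determined by the number of elements it takes from the shorter chain. This number ranges from $\alpha_k=\max\{0,k-n+m\}$ to $\beta_k=\min\{k,m\}$. Draw $\theta$ uniformly from $[0,1)$, and let $I_k$ be the ideal of size $k$ for which the number is
\[
\lfloor(1-\theta)\alpha_k+\theta(\beta_k+1)\rfloor .
\]
When $k$ increases by one, this integer increases by $0$ or $1$. Hence $I_0\subset\dots\subset I_n$. Each $I_k$ is uniform among the $1+\min\{k,m,n-k\}$ ideals of its size.

Let $p(I,v)$ be the probability that this chain contains the step from $I$ to $I+v$. For fixed $v$ these probabilities sum to $1$, and the ideals open for $v$ are nested. By \eqref{eq:entropy},
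\[
r\ \geq\ \varphi(V)-\varphi(\emptyset)=\sum_{I,v}p(I,v)\,\partial_v\varphi(I)\ \geq\ \sum_{I,v}p(I,v)\log\frac1{p(I,v)} .
\]
Grouping the terms by $|I|$, the last sum is $\sum_{k=1}^nH(I_{k-1},I_k)$, where $H$ denotes entropy. It is therefore at least
\[
\sum_{k=1}^nH(I_k)=2\log m!+(n-2m+1)\log(m+1).
\]
We conclude using $m!\geq((m+1)/\mathrm e)^m$ and $2\log\mathrm e<3$.
\end{proof}

\section{A lower bound for every poset}\label{sec:lower}

In a general poset the ideals open for $v$ need not be nested, and the numbers $d(v)$ may lie on many different scales. We look for long intervals of a linear extension, across which a few later elements can be moved. The main difficulty is to prevent the moves at different scales from interfering. We begin with two bounds that will absorb the error terms. The first is the usual counting argument.

\begin{lem}\label{lem:easy}
One has $r\geq\log e(P)$. If $d(v)\geq1$ for all $v$, then also $r\geq n/2$.
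\end{lem}

\begin{proof}
Linear extensions correspond to maximal chains $\mathcal C$ of ideals. An ideal lies outside $\mathcal C$ exactly when it is incomparable to some member of $\mathcal C$, that is, when it belongs to an $\mathcal A_l$ with $\mathcal B_l\cap\mathcal C\neq\emptyset$. So the set of these $l$ determines $\mathcal C$, and $e(P)\leq2^r$.

Now identify $V$ with $[n]$ along a linear extension. If $k$ is incomparable to some later element, let $f_k$ be the first such element. Then $K_k=[k-1]+f_k$ is an ideal, and $S_P([k],K_k)=1$. For $k<k'$ we have $[k]\subseteq K_{k'}$, so no rectangle contains two of these entries. Thus at most $r$ elements are incomparable to a later one. Taking complements of ideals shows that the dual poset has the same matrix. So at most $r$ elements are incomparable to an earlier one, and $n\leq2r$.
\end{proof}

Put $\mu_s=2^{2^s}$. For an integer $s\geq2$, we say that $v$ has \emph{level} $s$ if $\mu_s^8\leq d(v)<\mu_s^{16}$. Every element with $d(v)\geq2^{32}$ has exactly one level. Since $\mu_s^{16}=\mu_{s+4}$,
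\begin{equation}\label{eq:gap}
\text{an element of level at most $s-4$ has }d(v)<\mu_s .
\end{equation}

\begin{dfn}
Given a linear extension, a \emph{run of level $s$} is an interval of at least $\mu_s^4$ consecutive elements whose first element, the \emph{root},
\begin{itemize}
\item has level $s$,
\item lies below all the other elements of the interval in $P$, and
\item is incomparable to at least $\mu_s^3$ later elements.
\end{itemize}
A \emph{system} is a family of disjoint runs in one linear extension, whose levels are congruent modulo $4$. Each element of a run of level $s$ has weight $2^s$. The weight of the system is the sum of these weights.
\end{dfn}

\subsection{Runs force the potential to grow}

\begin{prop}\label{prop:cost}
Every system has weight at most $2r$.
\end{prop}

\begin{proof}
Identify $V$ with $[n]$ along the linear extension, so that $<$ compares positions. For a root $v$ of level $s$, let $F_v$ consist of the first $\mu_s^3$ elements after $v$ that are incomparable to $v$. They all come after the run of $v$. For $\theta\in(0,1]$, let $F_v(\theta)$ consist of the first $\lceil\theta|F_v|\rceil$ of them. For $0\leq p\leq n$ define
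\[
I_p(\theta)=[p]\ \cup\bigcup_{\text{roots }v\leq p}F_v(\theta).
\]
This is an ideal. Indeed, if $u\prec f\in F_v(\theta)$ and $u>v$, then $u$ is incomparable to $v$ and precedes $f$, so $u\in F_v(\theta)$. The ideal grows with both $p$ and $\theta$. Hence the numbers
\[
\Delta_p=\int_0^1\big(\varphi(I_p(\theta))-\varphi(I_{p-1}(\theta))\big)\,d\theta\qquad(1\leq p\leq n)
\]
are non-negative, and their sum is at most $r$.

\smallskip
\emph{Step 1: lower levels move few elements across any position.}
Let $s$ be a level of the system. Let $D_{s,p}$ be the set of elements after $p$ which lie in $F_v$ for some root $v\leq p$ of level less than $s$. We claim that
\begin{equation}\label{eq:few}
|D_{s,p}|<\mu_s^2 .
\end{equation}
If there is any such root, let $v^*$ be the last one. By \eqref{eq:gap}, $d(v^*)<\mu_s$. If $v\preceq v^*$, every element of $F_v$ after $p$ is incomparable to $v^*$. So these roots together contribute at most $\mu_s-1$ elements. The other roots in question are incomparable to $v^*$. There are at most $\mu_s-1$ of them, and each has $|F_v|\leq d(v)\leq\mu_s-1$. This proves \eqref{eq:few}.

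\smallskip
\emph{Step 2: free elements pay their weight.}
Call an element of a run \emph{free} if it is not the root and lies in no set $F_v$. Let $p$ be a free element of a run of level $s$. Then $I_{p-1}(\theta)$ is open for $p$, and $I_p(\theta)=I_{p-1}(\theta)+p$. We show that $\Delta_p\geq2^s$.

Put $b=\mu_s^3$, fix $\tau\in[0,1)$, and let $\theta_j=(j-\tau)/b$ for $j\in[b]$. Let $g_j$ be the last element of the union of the sets $F_v(\theta_j)$, over the roots $v<p$ of level at least $s$. Each of these roots has $|F_v|\geq b$, so the last element of $F_v(\theta_j)$ strictly increases with $j$. The root of the run containing $p$ is one of them. Therefore
\[
p<g_1<\dots<g_b .
\]
If $g_j\notin D_{s,p-1}$, then $g_j$ belongs to $I_{p-1}(\theta_j)$, and to no $I_{p-1}(\theta_i)$ with $i<j$. By \eqref{eq:few}, the nested ideals $I_{p-1}(\theta_j)$ take at least $b-\mu_s^2\geq b/2$ distinct values. Applying \eqref{eq:entropy} to the uniform distribution on these values gives
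\[
\frac1b\sum_{j=1}^b\partial_p\varphi\big(I_{p-1}(\theta_j)\big)\ \geq\ \frac12\log\frac b2\ \geq\ \log\mu_s=2^s .
\]
Integrating over $\tau$ yields $\Delta_p\geq2^s$. So the free elements have total weight at most $r$.

\smallskip
\emph{Step 3: at least half of the weight is free.}
Consider a run of level $s$ with root $v$. Its non-root elements that lie in some $F_{v'}$, with $v'$ of lower level, belong to $D_{s,v}$. Together with the root they have weight at most $\mu_s^22^s$. Any other non-free element of the run lies in some $F_{v'}$ with $v'$ of level $s'\geq s$, and we charge its weight to the run of $v'$. That run receives a total charge of at most $\mu_{s'}^32^{s'}$.

Thus a run of level $s$ accounts for non-free weight at most $(\mu_s^2+\mu_s^3)2^s$. Its own weight is at least $\mu_s^42^s$, which is more than twice as much. With Step 2, this proves the proposition.
\end{proof}

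\subsection{Finding the runs}

\begin{prop}\label{prop:find}
Either $P$ or its dual has a system whose weight $\omega$ satisfies
\[
\Phi(P)\leq288\,n+128\log e(P)+128\,\omega .
\]
\end{prop}

\begin{proof}
Fix a linear extension, and write $s(v)$ for the level of $v$. An element contributes at most $32$ to $\Phi(P)$ if it has no level, and at most $16\cdot2^{s(v)}$ otherwise. Split the elements that have a level into eight classes, according to $s(v)$ modulo $4$, and to a side of $v$ containing at least half of the elements incomparable to $v$. One class $Z$ satisfies
\begin{equation}\label{eq:Z}
\Phi(P)\leq32n+128\sum_{v\in Z}2^{s(v)} .
\end{equation}
Passing to the dual if necessary, we assume that each $v\in Z$ is incomparable to at least $d(v)/2$ later elements.

\smallskip
\emph{Step 1: separating the levels.}
For each level $s$ that occurs in $Z$, write $\mu=\mu_s$, and cut the linear extension into windows of $\mu^7$ elements, the last possibly shorter. Since $n>\mu^8$, there are at most $2n/\mu^7$ windows. Consider a window $W$, and let $X$ be the set of elements of level $s$ in $Z\cap W$. Each $v\in X$ is incomparable to at least $\mu^8/2-\mu^7\geq\mu^3$ elements after $W$.

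Suppose that $W$ has an element $u$ with $d(u)<\mu$, and take the last one. No $v\in X$ satisfies $v\prec u$, for then the elements just counted would all be incomparable to $u$. So the elements of $X$ before $u$ are incomparable to $u$, and there are fewer than $\mu$ of them. Discard them from $X$.

If now $|X|<\mu^6$, discard all of $X$. Otherwise call the interval from the first to the last element of $X$ a \emph{segment} of level $s$. It contains no element $u$ with $d(u)<\mu$.

All segments, of all levels, are pairwise disjoint. This is clear within one level. If $G'$ and $G$ have levels $s'<s$, then by \eqref{eq:gap} neither endpoint of $G'$ lies in $G$. If they met, $G'$ would therefore contain $G$. But $|G'|\leq\mu_{s'}^7<\mu_s\leq|G|$.

\smallskip
\emph{Step 2: reordering a segment.}
Moving an up-closed subset of an interval to the end of that interval, while keeping the order within both parts, preserves the property of being a linear extension. Given a segment $G$, with $X$ and $\mu$ as above, start with $T=G$. As long as there is a $v\in X\cap T$ for which $\{u\in T:u\succeq v\}$ has at least $\mu^4$ elements, move this set to the end of $T$ and remove it from $T$.

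Each removed set is a run of level $s$ with root $v$. Indeed $v$ is incomparable to at least $\mu^3$ elements after $G$, and these stay after $G$ when the other segments are reordered. The runs from all the segments form a system. Let $\omega$ be its weight.

When the process stops, let $Y$ be the set of $v\in T$ with $|\{u\in T:u\succeq v\}|<\mu^4$. It contains $X\cap T$ and is up-closed in $T$. Move it to the end of $T$. If $|Y|<\mu^6$, discard $X\cap Y$. Otherwise call $Y$ \emph{large}.

Every chain in $Y$ has fewer than $\mu^4$ elements. Grouping by height therefore splits $Y$ into $h\leq\mu^4$ antichains, of sizes $n_1,\dots,n_h$. Listing them by height, each in an arbitrary order, gives a linear extension of $Y$. So a large $Y$ has at least
\[
\prod_in_i!\ \geq\ \frac{|Y|!}{h^{|Y|}}\ \geq\ \Big(\frac{|Y|}{3\mu^4}\Big)^{|Y|}\ \geq\ \mu^{|Y|}
\]
linear extensions. The large sets are disjoint intervals, and can be reordered independently. Hence the sum of $|Y|\,2^s$ over all large sets, where $s$ is the level of the segment containing $Y$, is at most $\log e(P)$.

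\smallskip
\emph{Step 3: counting.}
Each window loses fewer than $\mu+\mu^6\leq2\mu^6$ elements. So the sum of $2^{s(v)}$ over the discarded elements is at most $4n\sum_{s\geq2}2^s/\mu_s<2n$. Every other element of $Z$ lies in a run or a large set coming from a segment of its own level. Thus
\[
\sum_{v\in Z}2^{s(v)}\leq2n+\log e(P)+\omega,
\]
and \eqref{eq:Z} finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose that $d(v)=0$. Every ideal of $P-v$ is contained in $\{u:u\prec v\}$ or strictly contains it. Adding $v$ to those of the second kind embeds the ideals of $P-v$ among those of $P$, preserving inclusion and non-inclusion. So deleting $v$ does not increase $r$, and it leaves $\Phi$ unchanged.

We may therefore assume that $d(v)\geq1$ for all $v$. Duality preserves $r$, so Lemma \ref{lem:easy} and Propositions \ref{prop:cost} and \ref{prop:find} give
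\[
\Phi(P)\leq576\,r+128\,r+256\,r=960\,r.\qedhere
\]
\end{proof}

\section{Correction networks give protocols of optimal order}\label{sec:upper}

In this section every comparator $(i,j)$ has $i<j$. We use the fact that $N$ wires can be sorted by $O(N\log N)$ such comparators \cite{AKS}, \cite[\S5.3.4]{K}.

Given a $0/1$ vector with $k$ zeros, call wire $p$ \emph{wrong} if $p\leq k$ and it holds a one, or if $p>k$ and it holds a zero. There are equally many wrong wires of the two kinds, and we call this common number the \emph{error}. A comparator never increases the error. It also never disturbs a prefix of zeros or a suffix of ones.

Networks that repair a few errors have been studied before, for example in \cite{SS}. We prove the simple version that we need.

\begin{lem}\label{lem:correct}
For every integer $L\geq2$, there is a network on $N$ wires with $O(N\log L)$ comparators that sorts every $0/1$ vector of error at most $L$.
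\end{lem}

\begin{proof}
Cut the wires into consecutive blocks $B_1,\dots,B_t$ of size $L$, the last possibly smaller. If $t\leq3$, sort all the wires. Otherwise make three passes:
\begin{itemize}
\item sort $B_i\cup B_{i+1}$ for $i=1,\dots,t-1$;
\item sort $B_i\cup B_{i+1}$ for $i=t-1,\dots,1$;
\item sort each union of three consecutive blocks, in any order.
\end{itemize}
This takes $O(N\log L)$ comparators. Suppose that the input has $k\geq1$ zeros, and that wire $k$ lies in $B_j$. At all times the blocks before $B_j$ hold at most $L$ ones, and the blocks after it hold at most $L$ zeros. So the first pass fills $B_1,\dots,B_{j-2}$ with zeros, and the second fills $B_{j+2},\dots,B_t$ with ones. The third sorts what is left.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Number the wires along a linear extension of $P$. Let
\[
U_0=\{v:d(v)\geq1\},\qquad U_s=\{v:d(v)>\mu_{s-1}\}\quad(s\geq1).
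\]
For each non-empty $U_s$, in decreasing order of $s$, apply Lemma \ref{lem:correct} with $L=\mu_s$ to the wires of $U_s$. For each $v$ we have $\sum_{s:v\in U_s}2^s\leq4\log(1+d(v))$. So the network has size $O(\sum_s2^s|U_s|)=O(\Phi(P))$.

Comparators commute with thresholding, and thresholding preserves monotonicity. It is therefore enough to sort the vectors $\one-\chi_K$, with $K$ an ideal. Suppose that such a vector has error $h\geq1$. If $p\leq|K|<p'$ are wrong wires, then $p\notin K$ and $p'\in K$, so $p$ and $p'$ are incomparable. Hence every wrong wire $v$ has $d(v)\geq h$.

Let $s\geq0$ be least with $h\leq\mu_s$. All wrong wires lie in $U_s$. This is still so when stage $s$ begins, since the earlier stages act on subsets of $U_s$. At that moment the vector restricted to $U_s$ has error at most $h$. Stage $s$ sorts it, and with it the whole vector. The later stages change nothing.
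\end{proof}

We leave open whether $w(P)\geq q(P)$ for every poset. We also do not know whether merging still needs width $\Omega(n\log n)$, for two chains of equal length, when Bob's vector is required to be a permutation of $(1,\dots,n)$.

\begin{thebibliography}{99}

\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi, \emph{Sorting in $c\log n$ parallel steps}, Combinatorica 3 (1983), 1--19.

\bibitem{B} K. E. Batcher, \emph{Sorting networks and their applications}, AFIPS Spring Joint Computer Conference (1968), 307--314.

\bibitem{FFGT} Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary, \emph{Extended formulations, nonnegative factorizations, and randomized communication protocols}, ISCO 2012, LNCS 7422, 129--140.

\bibitem{F} M. L. Fredman, \emph{How good is the information theory bound in sorting?}, Theoret. Comput. Sci. 1 (1976), 355--361.

\bibitem{G} M. X. Goemans, \emph{Smallest compact formulation for the permutahedron}, Math. Program. 153 (2015), 5--11.

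\bibitem{H} G. Hansel, \emph{Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables}, C. R. Acad. Sci. Paris 258 (1964), 6037--6040.

\bibitem{KS} J. Kahn and M. Saks, \emph{Balancing poset extensions}, Order 1 (1984), 113--126.

\bibitem{KP} V. Kaibel and K. Pashkovich, \emph{Constructing extended formulations from reflection relations}, IPCO 2011, LNCS 6655, 287--300.

\bibitem{KTR} J. Kim, M. Tawarmalani and J.-P. P. Richard, \emph{Convexification of permutation-invariant sets and an application to sparse principal component analysis}, Math. Oper. Res. 47 (2022).

\bibitem{K} D. E. Knuth, \emph{The Art of Computer Programming}, vol.~3, 2nd ed., Addison--Wesley, 1998.

\bibitem{MPT} P. B. Miltersen, M. Paterson and J. Tarui, \emph{The asymptotic complexity of merging networks}, J. ACM 43 (1996), 147--165.

\bibitem{R} R. Rado, \emph{An inequality}, J. London Math. Soc. 27 (1952), 1--6.

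\bibitem{SS} M. Schimmler and C. Starke, \emph{A correction network for $N$-sorters}, SIAM J. Comput. 18 (1989), 1179--1187.

\bibitem{Sz} M. Szusterman, \emph{Markovian protocols and an upper bound on the extension complexity of the matching polytope}, arXiv:2602.11382 (2026).

\bibitem{Y} M. Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci. 43 (1991), 441--466.

\end{thebibliography}

\section{Appendix}

\subsection{From protocols to the majorization polytope}

Corollary \ref{cor:xc} follows from Theorems \ref{thm:main} and \ref{thm:merge} and the next proposition. Indeed $\xc(\mathcal O(P))\geq\dim\mathcal O(P)=n$ for every poset, and for two chains $\mathcal O(P)$ has $n+2$ facets.

\begin{prop}
For every finite poset $P$,
\[
\max\{w(P),\xc(\mathcal O(P))\}\ \leq\ \xc(\Maj(P))\ \leq\ w(P)+\xc(\mathcal O(P))+2n .
\]
\end{prop}

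\begin{proof}
The polytope $\Maj(P)$ projects onto $\mathcal O(P)$. The matrix $S_P$ records the slacks of its valid inequalities $x(J)\geq z([|J|])$ at its points $(x,\overline x)$ with $x=\one-\chi_K$. With Theorem \ref{thm:known}, this gives the lower bound.

For the upper bound, take a non-negative factorization $S_P=AB$ of size $w(P)$. With extra variables $y$ and $c_0,\dots,c_n$, consider the system
\begin{gather*}
x\in\mathcal O(P),\qquad 0\leq z_1\leq\dots\leq z_n\leq1,\qquad x(V)=z([n]),\qquad y\geq0,\\
x(J)=c_{|J|}+(Ay)_J\quad(J\text{ an ideal}),\qquad c_k\geq z([k])\quad(0<k<n).
\end{gather*}
Using an optimal formulation of $\mathcal O(P)$, it has the stated number of inequalities. A point of $\Maj(P)$ lifts to a solution: take $c_k=\overline x([k])$, and recall that the slacks at $x$ form a non-negative combination of columns of $S_P$. Conversely, a solution satisfies $x(J)\geq z([|J|])$ for every ideal $J$. As $x$ is monotone, the minimum of $x(J)$ over the sets of a given size is attained at an ideal. So $x\in\Perm(z)$ by \eqref{eq:rado}.
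\end{proof}

\subsection{Minimal sorting networks and Goemans' extension}

We prove Theorem \ref{thm:minimal}. As in \cite{Sz}, the comparators $(i_l,j_l)$, $l\in[q]$, satisfy $i_l<j_l$. Let $u_l=\chi_{\{j_l\}}-\chi_{\{i_l\}}$. For an input $x$, let $x^{(l)}$ be the vector after $l$ comparators, and put
\[
g_l(x)=\langle x^{(l-1)},u_l\rangle,\qquad s_l(x)=(-g_l(x))_+ .
\]
Then $x^{(l)}=x^{(l-1)}+s_l(x)u_l$. We identify a permutation $\sigma$ with the vector $(\sigma(1),\dots,\sigma(n))$. The factors of \cite{Sz} are
\[
A_{J,(l,\pm)}=(\mp g_l(\one-\chi_J))_+,\qquad B_{(l,\pm),\sigma}=(\pm g_l(\sigma))_+,
\]
where $\emptyset\neq J\subsetneq[n]$. They define the extension
\[
Q'=\Big\{(x,y):\ x([n])=\tbinom{n+1}2,\ \ x(J)-\tbinom{|J|+1}2=(Ay)_J\text{ for all such }J,\ \ y\geq0\Big\}.
\]

Goemans' extension $Q$ consists of the sequences $(\xi_0,\dots,\xi_q)$ of vectors such that $\xi_q=(1,\dots,n)$, each difference $\xi_l-\xi_{l-1}$ is a multiple $t_lu_l$ of $u_l$, and $\langle\xi_l\pm\xi_{l-1},u_l\rangle\geq0$. In the coordinates $t$ it reads
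\[
Q=\{t\in\R^q:\ 0\leq t_l\leq h_l(t)\ \text{ for all }l\},
\]
where $h_l=\langle\xi_l,u_l\rangle$ is an affine function of $t_{l+1},\dots,t_q$. A permutation $\sigma$ gives the point $t=s(\sigma)=(s_l(\sigma))_l$. At this point $h_l=|g_l(\sigma)|>0$, and the slacks $t_l$ and $h_l-t_l$ are the entries $B_{(l,-),\sigma}$ and $B_{(l,+),\sigma}$.

\begin{proof}[Proof of Theorem \ref{thm:minimal}]
Each $g_l$ is positive at the identity. It is negative at some permutation, since otherwise comparator $l$ could be removed.

\smallskip
\emph{Dimension and facets.}
At $s(\sigma)$, exactly one inequality of each pair is tight. The linear parts of the $q$ tight inequalities form an invertible triangular matrix. So $Q$ has dimension $q$, and each of these inequalities defines a facet. Since every $g_l$ takes both signs, each of the $2q$ inequalities is tight at some $s(\sigma)$. Their hyperplanes are distinct, because the $l$-th pair has first variable $t_l$, and $h_l\not\equiv0$. Hence $Q$ has $2q$ facets.

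\smallskip
\emph{The rank of $B$.}
Fix $l$. Any two permutations are linked by a sequence of exchanges of consecutive values. So there are $\sigma,\tau$, differing by one such exchange, with $g_l(\sigma)>0>g_l(\tau)$. The network makes the same swaps on $\sigma$ and $\tau$ until the two exchanged values meet at a comparator, and after that the two vectors coincide. They must therefore first meet at comparator $l$.

It follows that $s(\tau)-s(\sigma)$ has $l$-th coordinate $1$ and later coordinates $0$. As $l$ was arbitrary, the points $s(\sigma)$ affinely span $\R^q$. The rows of $B$ are affine functions of these points. Their span contains all the coordinates and the non-zero constant $h_q$. Thus $\rk B=q+1$.

\smallskip
\emph{The rank of $A$.}
We first show that the functions $x_1,\dots,x_n,s_1,\dots,s_q$ are linearly independent on $\{0,1\}^n$. Suppose that $\langle c,x\rangle+\sum_la_ls_l(x)=0$ there. Comparators commute with thresholding, so integrating over thresholds extends the relation to all $x\geq0$. Substituting $x=\overline x-\sum_ls_l(x)u_l$ gives
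\[
\langle c,\overline x\rangle+\sum_l\big(a_l-\langle c,u_l\rangle\big)s_l(x)=0 .
\]
On permutations the first term is constant, so $a_l=\langle c,u_l\rangle$ for all $l$. Then $\langle c,\overline x\rangle=0$ for all $x\geq0$, which forces $c=0$ and $a=0$.

The columns of $A$ are the functions $s_l$ and $g_l+s_l$, evaluated at $x=\one-\chi_J$. They vanish at $x=0$ and $x=\one$, so the omission of these two rows does not affect the rank. Now $g_l(x)$ equals $\langle x,u_l\rangle$ plus a linear combination of $s_1,\dots,s_{l-1}$. The vectors $u_l$ span $\one^\perp$, because the comparators of a sorting network connect all the wires. So the column space of $A$ is spanned by the $s_l$ and the linear forms $\langle c,x\rangle$ with $c\perp\one$. Hence $\rk A=q+n-1$.

\smallskip
\emph{The two extensions agree.}
Consider the homogeneous equations of $Q'$. By the last paragraph, every $x\perp\one$ admits a solution $y$. So the affine space defined by the equations of $Q'$ has dimension
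\[
(n-1)+\dim\ker A=(n-1)+2q-(q+n-1)=q .
\]
The injective affine map $t\mapsto\big(\xi_0(t),(h_l(t)-t_l,\,t_l)_l\big)$ sends each $s(\sigma)$ into that space. These points affinely span $\R^q$, so the map is a bijection from $\R^q$ onto that space. It turns the inequalities of $Q$ into $y\geq0$, and therefore maps $Q$ onto $Q'$.
\end{proof}

\end{document}
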